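# The Error Surface of an XOR Network has no Local Minima unless the Network is Choked

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feedforward sigmoid networks with one output and arbitrary depth, width and wiring are considered. It is proved that the error surface for the XOR problem has a local minimum with positive error if and only if the graph of the network satisfies an explicit condition, which we call being choked. A fully connected layered network is choked only if its first hidden layer consists of a single unit. Moreover, as soon as two units receive all inputs, error zero is attained and all other stationary points are saddle points. This holds for any four patterns in convex position, with any desired outputs strictly between 0 and 1. It fails for five patterns, and it fails without convex position. For networks with direct connections the result is extended to $d+2$ patterns in dimension $d$, and this number is also sharp.

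## 1 Introduction

The choice of an architecture for a learning problem is also the choice of an error surface. One would like to read off from the graph of a network whether this surface has local minima that are not solutions. Even for the XOR problem the answer has been known for only a few graphs. Sprinkhuizen-Kuyper and Boers [8] treated the simplest XOR network, which has one hidden unit and direct connections from the inputs to the output. They showed that error zero is attained and that every other stationary point is a saddle point. Here the question is answered for every feedforward graph. As in [8], two aspects are kept apart:

- representation: is there a point with error zero?
- learning: are there other local minima?

Weights are finite throughout, and a local minimum need not be strict. A saddle point is a stationary point that is neither a local minimum nor a local maximum.

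### 1.1 Representation

Points are in *convex position* if none of them lies in the convex hull of the others. The four XOR inputs have this property. We show that a network in which two units receive all inputs can fit any desired outputs in $(0,1)$ exactly, on up to four points in convex position (theorem 4.1). One of the two units may be the output unit, and the rest of the network is arbitrary.

### 1.2 Learning

Local minima for the 2-2-1 XOR network were reported by Lisboa and Perantonis [5]. Hamey [2] and Sprinkhuizen-Kuyper and Boers [9] later proved that this network has no local minima with positive error at finite weights. The minima found in [10, 11] for the 2-2-1 and 2-3-1 networks have infinite weights. Wider hidden layers were explored numerically, with weight decay, by Mehta et al. [6]. We know of no proof that excludes local minima for deeper XOR networks.

The general theory does not supply one. Nguyen and Hein [7] show that stationary points of deep networks are global minima when the input points are affinely independent and the weight matrices have full column rank. The XOR inputs are affinely dependent, and degenerate weights are the main difficulty here. Yun, Sra and Jadbabaie [12] give a suboptimal local minimum with only three patterns. Ding, Li and Sun [1] obtain positive results for one or two patterns, and construct suboptimal local minima at every depth and arbitrarily large width when there are enough patterns. Zimmermann et al. [13] remove local minima by direct connections, but for shallow ReLU networks with a Gaussian population error.

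Our main result is a complete classification. Consider a network with inputs $X_1,X_2$ and output unit $Y$.

- A unit is *mixed* if it can be reached from both inputs. In particular $Y$ is mixed.
- A *gate* of an input is a non-input unit that lies on every path from that input to a mixed unit. It may be the end point of the path.
- A *bridge* of an input is a connection that lies on every path from that input to $Y$, but not on every path from the other input to $Y$.
- The network is *choked* if one input has a gate and the other input has a gate or a bridge.

We prove that **the XOR error surface has a local minimum with positive error if and only if the network is choked** (theorem 6.1). Neither the simplest network nor the 2-2-1 network is choked, so the results of [2, 8, 9] on finite local minima are special cases. A fully connected 2-$n_1$-…-$n_p$-1 network is free of such minima exactly when $n_1\ge2$, however deep or narrow the remaining layers are.

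Two familiar tools are used. One is interpolation in Chebyshev systems [3]. The other is the observation that a point close to a local minimum and with the same error is again a local minimum, which is exploited for example in [4]; compare also the trajectories of [2]. The new step is that, at a local minimum, the slopes of each hidden unit can be varied without changing any output. This allows the paths of the network to be examined one at a time.

### 1.3 Other training sets

If two units receive all inputs, the absence of local minima extends to any four patterns in convex position (theorem 7.1). For networks with direct connections, such as that of [8], it extends to $d+2$ patterns in convex position spanning $\mathbb R^d$ (theorem 7.2). Convex position is necessary in both results, and neither number of patterns can be raised (theorem 7.3).

Section 2 fixes the notation and section 3 describes the transfer functions. Section 4 deals with representation. Section 5 derives the structure of local minima for at most four patterns. The classification is proved in section 6, and other training sets are treated in section 7. Section 8 gives the conclusions. Four auxiliary theorems are proved in the appendix.

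## 2 The XOR problem and the networks considered

A *network* is a finite directed acyclic graph without multiple connections. It has input units, which have no predecessors, hidden units, and one output unit $Y$. Every unit has a path to $Y$. The units are ordered so that all connections point forward, with $Y$ last. Each connection $m\to k$ has a weight $w_{km}$ and each non-input unit $k$ has a bias $b_k$. Together these form a point $\theta$ of weight space.

There are $N$ patterns, with distinct input points. For an input unit $m$, let $h_m\in\mathbb R^N$ list its values on the patterns. For the other units put

$$s_k=b_k\mathbf 1+\sum_{m\to k}w_{km}h_m,\qquad h_k=f(s_k)\quad(k\text{ hidden}),\qquad z=s_Y .$$

Here $\mathbf 1=(1,\dots,1)$, and functions act on vectors entry by entry. With $\sigma(x)=1/(1+e^{-x})$, the quadratic error is

$$E=\tfrac12\sum_i a_i\bigl(\sigma(z(i))-t_i\bigr)^2,\qquad a_i>0,\quad 0<t_i<1. \tag{2.1}$$

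The *XOR error* is (2.1) for the inputs $x_1x_2=00,01,10,11$, with $t=(0.1,\,0.9,\,0.9,\,0.1)$ and all $a_i=1$.

More generally we allow $E=L(z)$ for any differentiable function $L$, and we write $r=\nabla L(z)$. In the terminology of [8], a stationary point is *unstable* if $r\ne0$. For (2.1) this means exactly that $E>0$. To prove that all unstable stationary points are saddle points for every $L$, it suffices to exclude unstable local minima for every $L$, since $L$ may be replaced by $-L$.

Let $\mathcal A\subseteq\mathbb R^N$ be the span of $\mathbf 1$ and the vectors $h_m$ of the input units. If unit $k$ receives all inputs, any $y\in\mathcal A$ can be added to $s_k$ by a change of weights and bias of size $O(|y|)$. For $\rho\in\mathcal A^\perp$ put

$$Q_\rho(y)=\sum_i\rho_i\,y(i)^2 .$$

Suppose that the input points are in convex position and $0\neq\rho\in\mathcal A^\perp$. Then $\rho$ has at least two positive and two negative entries, for otherwise it would express one point as a convex combination of the others. Hence $\dim\mathcal A^\perp\le1$ if $N\le4$. If $\mathcal A^\perp=\mathbb R\rho$, we can choose a nonzero vector orthogonal to $\rho$ supported on two of its positive entries, and another supported on two negative entries. After scaling this gives

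$$y^+,y^-\in\mathcal A\ \text{ with disjoint supports of size two and }\ Q_\rho(y^\pm)=\pm1. \tag{2.2}$$

## 3 The transfer function and its variants

The transfer function $f$ of the hidden units is assumed to be *admissible*. This means that $f$ is $C^\infty$, that $f'>0$, and that every nontrivial linear combination of

$$1,\quad f(x),\quad f'(x),\quad xf'(x) \tag{3.1}$$

has at most three real zeros, counted with multiplicity. The functions $\sigma$, $\tanh$, $\arctan$, $\operatorname{erf}$ and $\log(1+e^x)$ are admissible (theorem A.1).

A *variant* of $f$ is a function $c_1+c_2f(c_3x+c_4)$ with $c_2,c_3>0$. Variants are admissible, and a variant of a variant is a variant. A *state* consists of a point $\theta$ together with the parameters of a variant $f_k$ for each hidden unit $k$. In a state we take $h_k=f_k(s_k)$.

A variant can be absorbed in the weights. Multiply the incoming weights and the bias of $k$ by $c_3$, and add $c_4$ to that bias. For each successor $l$, add $c_1w_{lk}$ to $b_l$ and then multiply $w_{lk}$ by $c_2$. Doing this for all hidden units defines a continuous map from states to weights which preserves $z$ and leaves $\theta$ unchanged when all $f_k=f$.

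**Conclusion:** *States produce the same vectors $z$ as weights do, and a local minimum in weight space is also a local minimum among states.*

We therefore work with states. A sufficiently small change of state that preserves $z$ is called a *neutral move*. It turns a local minimum into a local minimum with the same $r$.

For a path $P$ let $w(P)$ be the product of its weights, and call $P$ *nonzero* if $w(P)\ne0$. Paths of length zero count as nonzero. A non-input unit is *live* if it has a nonzero path to $Y$, and *dead* otherwise. The incoming weights and the bias of a dead unit have no influence on $z$. A hidden unit $k$ is *constant* if $s_k$ is a multiple of $\mathbf 1$. By the chain rule, the derivative of $z(i)$ with respect to $s_k(i)$ is

$$\Delta_k(i)=\sum_{P\text{ from }k\text{ to }Y}w(P)\prod_{j\in P,\ j\ne Y}f_j'(s_j(i)). \tag{3.2}$$

The numbers $f_j'(s_j(i))$ are called the *slopes* of unit $j$.

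## 4 Error zero is attained

In this section $N\le4$, the input points are in convex position, and two units $k$ and $k'$ receive all inputs, with $k$ before $k'$. We show that $z$ can equal any given $\zeta\in\mathbb R^N$.

Give the connections leaving the inputs weight 0 and all other connections weight 1, and choose $b_Y$ so that $z=0$. All hidden units are then constant and live, and all $\Delta_j$ are positive. Theorem A.3 supplies a number $\gamma$ and a function $G$ with $G(0)=G'(0)=0$ and, after a neutral move, $G''(0)\ne0$.

For $y,u\in\mathcal A$, add $\varepsilon y$ to $s_k$ and $\gamma\varepsilon y+\varepsilon^2u$ to $s_{k'}$. Both $z$ and $\partial z/\partial\varepsilon$ vanish at $\varepsilon=0$. So $z/\varepsilon^2$ extends smoothly to $\varepsilon=0$, where it equals

$$\Delta_{k'}u+\tfrac12G''(0)\,y^2. \tag{4.1}$$

If $\mathcal A=\mathbb R^N$, take $y=0$. Then (4.1) is an invertible linear function of $u$.

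If $\mathcal A^\perp=\mathbb R\rho$, take $y=\lambda y^++\mu y^-$ with $y^\pm$ from (2.2). The inner product of (4.1) with $\rho$ is $\frac12G''(0)(\lambda^2-\mu^2)$. Choose $\lambda\ne0$ and $\mu$ so that this equals $\rho\cdot\zeta$, and then choose $u$ so that (4.1) equals $\zeta$. At this point the derivative of (4.1) with respect to $(u,\lambda)$ is invertible.

In both cases the implicit function theorem gives $z=\varepsilon^2\zeta$ for some small $\varepsilon\ne0$. Dividing the incoming weights and the bias of $Y$ by $\varepsilon^2$ gives $z=\zeta$. This proves:

**Theorem 4.1** *Let there be at most four input points, in convex position, and let at least two units receive all inputs. Then $z$ takes every value in $\mathbb R^N$. In particular the error (2.1) attains the value zero.*

## 5 At a local minimum every hidden unit is balanced

In this section $N\le4$, while the network and the input points are arbitrary. Fix a value of $z$, and thereby $r$. Let $\mathcal M$ be the set of states that are local minima and have this $z$, and let $S=\{i:r_i\ne0\}$. For a non-input unit $k$, let $H_k$ consist of $\mathbf 1$ and the vectors $h_m$ with $m\to k$. The gradient vanishes on $\mathcal M$, so

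$$\sum_i r_i\,\Delta_k(i)\,h(i)=0\qquad(h\in H_k). \tag{5.1}$$

Call a hidden unit $k$ *balanced* if the sum of the $r_i$ over each level set of $s_k$ is zero. A level set that meets $S$ then has at least two elements. Hence the number of level sets plus the number of level sets meeting $S$ is at most $N\le4$, and theorem A.2(b) applies.

**Conclusion:** *On each level set meeting $S$, the slope of a balanced unit can be changed by any small amount while all vectors $s_j$ and $h_j$ stay the same. These neutral moves can be made independently for different level sets and different units.*

We now prove, going backwards from $Y$, that in every state of $\mathcal M$ the vector $r$ is orthogonal to $H_k$, and that $k$ is balanced if it is hidden.

For $k=Y$ this is (5.1). Let $k$ be hidden and assume the claim for all later units. Since $k$ has a successor,

$$r\cdot\mathbf 1=r\cdot h_k=0\quad\text{throughout }\mathcal M. \tag{5.2}$$

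We first show that every state of $\mathcal M$ satisfies

$$\sum_i r_i\,f_k'(s_k(i))\,h(i)=0\qquad(h\in H_k). \tag{5.3}$$

### 5.1 The case where $k$ is dead

Small changes of the bias and the incoming weights of $k$ are neutral, so they preserve $r\cdot h_k=0$. Differentiating this identity gives (5.3).

### 5.2 The case where $k$ is live

Let $P$ be a longest nonzero path from $k$ to $Y$. Each unit $j$ strictly between $k$ and $Y$ on $P$ is balanced. Add a small number $\tau_j$ to all its slopes on $S$. The state remains in $\mathcal M$. By (3.2), the left side of (5.1) is thus a polynomial in the $\tau_j$ that vanishes identically.

Consider the coefficient of the product of all the $\tau_j$. Only nonzero paths containing all these units contribute to it. Since $P$ is longest and the graph is acyclic, the only such path is $P$. So the coefficient is $w(P)$ times the left side of (5.3), and (5.3) follows.

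### 5.3 Completion of the induction

The vector $s_k$ is a linear combination of $H_k$. By (5.2) and (5.3), $r$ is therefore orthogonal to $\mathbf 1$, $f_k(s_k)$, $f_k'(s_k)$ and $s_kf_k'(s_k)$. As $s_k$ has at most four values, theorem A.2(a) shows that the indicator of each level set is a combination of these four vectors. So $k$ is balanced.

We may now add a small $\tau\ne0$ to the slopes of $k$ itself on $S$. Equation (5.3) holds before and after this move. Subtracting gives $r\cdot h=0$ for $h\in H_k$, which completes the induction. Since every input unit has a successor, we have proved:

**Theorem 5.1** *For at most four patterns, at every local minimum of every network, $r\in\mathcal A^\perp$ and all hidden units are balanced.*

Suppose next that $N=4$ and that all $r_i$ are nonzero. A nonconstant hidden unit $j$ then has two level sets, each consisting of two patterns with opposite values of $r_i$.

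Let $j$ be such a unit, and suppose that it is live. Let $m\to k$ be a connection, of any weight, such that there is a nonzero path from $k$ to $j$. Take a longest path $P$ among the nonzero paths from $k$ to $Y$ through $j$. Add $\tau_j$ to the slope of $j$ on one level set $B$ only. For each other hidden unit $l$ on $P$, add $\tau_l$ to all its slopes. As in section 5.2, the coefficient of the product of these variables in (5.1), with $h=h_m$, is

$$w(P)\sum_{i\in B}r_i\,h_m(i).$$

This must vanish, so $h_m$ is constant on $B$.

Finally, add a variable $\tau_j$ to all slopes of each hidden unit $j$. For live $l$, each $\Delta_l(i)$ becomes a nonzero polynomial, because the monomial of a longest nonzero path $P$ has coefficient $w(P)$. Suitable small values of the variables make all these polynomials nonzero. We have obtained:

**Theorem 5.2** *Consider a local minimum with $N=4$ and all $r_i\ne0$.*

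*(a) If $m\to k$ and there is a nonzero path from $k$ to a live nonconstant hidden unit $j$, then $h_m$ is constant on both level sets of $s_j$.*

*(b) There is a neutral move, changing no weight and no $s_j$, after which $\Delta_l(i)\ne0$ for all live $l$ and all $i$.*

## 6 Unstable minima occur exactly in the choked networks

The input points are now $00,01,10,11$. In section 6.1 the gates and bridges are extracted from an unstable local minimum. In section 6.2 such a minimum is constructed in every choked network.

### 6.1 The case where an unstable local minimum exists

By theorem 5.1, $r$ is a nonzero multiple of $(1,-1,-1,1)$, and in every state of $\mathcal M$ each hidden unit is a function of $x_1$ alone or of $x_2$ alone. Say that a hidden or input unit has *type* $n$ if it is a nonconstant function of $x_n$. The unit $Y$ has no type.

Choose a state in $\mathcal M$ for which the number of nonzero connection weights plus the number of nonconstant hidden units is maximal. Neither number can drop under a small change. So **no neutral move makes a zero weight nonzero or a constant unit nonconstant**. By theorem 5.2(b) we may also assume that $\Delta_l(i)\ne0$ for all live $l$.

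We derive four properties of this state. They hold equally with the two inputs interchanged.

**(i)** *Every connection leaving a constant hidden unit has a nonzero weight.*

Indeed, a change of this weight can be compensated by the bias of the receiving unit.

**(ii)** *If $m\to l$, where $m$ has type 1 and $l$ does not, then $l$ is either $Y$ or a live constant hidden unit.*

By theorem 5.2(a), $l$ is not a live unit of type 2. If $l$ were dead, changing $w_{lm}$ would be neutral. This would make a constant $l$ nonconstant, or make an $l$ of type 2 depend on both inputs. Both are impossible.

Call a connection *active* if it leads from a unit of type 1 to a live unit.

**(iii)** *Let $m\to l$ and $m'\to l'$ be distinct active connections. Add $\varepsilon$ to $w_{lm}$ and $-\varepsilon h_m(00)$ to $b_l$, and treat $m'\to l'$ in the same way with $\varepsilon'$. For every small $\varepsilon$ there is an $\varepsilon'=O(\varepsilon)$ for which this move is neutral.*

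On the pattern $00$ nothing changes. We claim that the change of $z$ is a function of $x_1$ alone.

Let $R$ be the set of dead units of type 2. By (ii), every connection from $R$ to its complement ends in a live unit, and so has weight zero. It is neither of the two connections being changed. Hence $R$ has no influence on the other units, before or after the move, and may be ignored.

Among the other units, only those reached from $l$ or $l'$ by a nonzero path are affected. By theorem 5.2(a), none of these has type 2. So each affected hidden unit is a function of $x_1$ alone. By induction along the order, the changes of $s_j$ and $h_j$ are then functions of $x_1$ alone as well. This proves the claim.

The move is therefore neutral as soon as $z(10)$ is preserved. This can be arranged by the implicit function theorem, because

$$\frac{\partial z(10)}{\partial\varepsilon'}=\Delta_{l'}(10)\bigl(h_{m'}(10)-h_{m'}(00)\bigr)\ne0 .$$

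**(iv)** *Exactly one unit $c_1$ has a predecessor of type 1 without having type 1 itself. Moreover, an active connection with weight zero is the only active connection.*

There is at least one such unit, since $X_1$ has a path to $Y$. Suppose there are two, $l$ before $l'$. By (ii) both are entered by active connections, and $l$ is a constant hidden unit. The move in (iii) adds $\varepsilon(h_m-h_m(00)\mathbf 1)$ to $s_l$ and makes $l$ nonconstant, a contradiction. The second statement also follows from (iii) and maximality.

Define $c_2$ in the same way. Every path from $X_n$ runs through units of type $n$ until it reaches $c_n$, and every unit of type $n$ comes before $c_n$.

**Conclusion:** *If no unit of type $n$ is mixed, then $c_n$ is a gate of $X_n$.*

It remains to consider the case where, say, some unit of type 1 is mixed. Take a path from $X_2$ to that unit. It passes through $c_2$, so $c_2$ comes strictly before $c_1$. If a unit of type 2 were also mixed, the reverse would hold as well. So no unit of type 2 is mixed, and $c_2$ is a gate of $X_2$.

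Let $j$ be the first unit of type 1 on this path. The units from $c_2$ up to, but not including, $j$ are constant. By (i) the path from $c_2$ to $j$ is nonzero. Since $c_2$ has a predecessor of type 2, theorem 5.2(a) shows that $j$ is dead.

Follow a path from $j$ towards $Y$ until the first live unit. By (ii) the dead units on the way have type 1. The last connection $e$ is therefore active and has weight zero. By (iv) it is the only active connection.

Every path from $X_1$ to $Y$ enters $c_1$ by an active connection, and so contains $e$. On the other hand, $X_2$ reaches the live unit $c_2$ through units of type 2, and from there a nonzero path leads to $Y$. This route avoids $e$. So $e$ is a bridge of $X_1$.

**Conclusion:** *A network with an unstable local minimum is choked.*

### 6.2 The case of a choked network

We work in weight space and use the XOR error. Let $X_2$ have a gate $c$, and let $X_1$ have a gate or a bridge.

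Let $U$ be the set of units, including $X_2$, that are reached from $X_2$ by a path not containing $c$. None of them is mixed, so their values do not depend on $x_1$. All connections leaving $U$ end in $c$, so all of $U$ comes before $c$. The contribution of $U$ to $s_c$ is a constant plus $q(\theta)x_2$, with $q$ smooth. Let $g(\theta,x_1,\tau)$ be the value of $z$ on the input $(x_1,0)$ after $\tau$ has been added to $b_c$. Then

$$z(x_1x_2)=g(\theta,x_1,q(\theta)x_2). \tag{6.1}$$

Define $\theta^*$ as follows. The connections leaving $X_2$ get weight 0. If $X_1$ has a gate, the connections leaving $X_1$ also get weight 0; otherwise one bridge of $X_1$ gets weight 0. All other connections get weight 1, and the hidden biases are 0. Then $q(\theta^*)=0$ and $z$ is constant. Choose $b_Y$ so that $z=0$.

In both cases $c$ has a path to $Y$ with positive weights, so $\partial g/\partial\tau>0$ at $(\theta^*,0,0)$. We claim that

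$$g(\theta,1,\tau)-g(\theta,0,\tau)=p(\theta)\,\alpha(\theta,\tau),\qquad p(\theta^*)=0,\quad\alpha(\theta^*,0)>0, \tag{6.2}$$

for smooth functions $p$ and $\alpha$.

- Suppose $X_1$ has a gate $c'$. By the argument above, $x_1$ acts by adding $p(\theta)x_1$ to $b_{c'}$. The units that determine $p$ cannot be reached from $X_2$, so $p$ does not depend on $b_c$. This gives (6.2) with $\alpha(\theta^*,0)=\Delta_{c'}>0$.
- Otherwise let $m\to l$ be the chosen bridge, and put $p=w_{lm}$. The left side of (6.2) vanishes when $p=0$, so it is a smooth multiple of $p$. At $\theta^*$ the unit $l$ and all units reached from it take the same value on all patterns, so $\Delta_l$ is a positive constant. Hence $\alpha(\theta^*,0)=\Delta_l\,(h_m(10)-h_m(00))$. This is positive, since $m$ is reached from $X_1$ along positive weights and no weight is negative.

Put

$$A=z(10)-z(00),\qquad B=z(01)-z(00),\qquad C=z(00)-z(01)-z(10)+z(11).$$

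By (6.1) and (6.2),

$$A=p\,\alpha(\theta,0),\qquad B=g(\theta,0,q)-g(\theta,0,0),\qquad C=p\bigl(\alpha(\theta,q)-\alpha(\theta,0)\bigr).$$

Near $\theta^*$ we thus have $p=O(|A|)$, $q=O(|B|)$ and $C=O(|pq|)$. Hence $|C|\le\kappa|z|^2$ near $\theta^*$, for some constant $\kappa$.

Multiplying the incoming weights and the bias of $Y$ by $V>0$ is a homeomorphism of weight space that multiplies $z$ by $V$. Near the image of $\theta^*$ we therefore have $|C|\le(\kappa/V)|z|^2$. Expansion of the XOR error around $z=0$ gives

$$E=0.32+0.1\,C+\tfrac1{32}|z|^2+O(|z|^3).$$

For large $V$ the image of $\theta^*$ is thus a local minimum with error $0.32$. Together with section 6.1 this proves the main result.

**Theorem 6.1** *For a network with two inputs and an admissible transfer function, trained on the input points $00,01,10,11$, the following are equivalent:*

1. *The network is not choked.*
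2. *The XOR error has no local minimum with positive error.*
3. *For every differentiable $L$, all unstable stationary points of $E=L(z)$ are saddle points.*

Statement 3 covers all Boolean functions of two variables, all multiplicities $a_i$ and the cross-entropy error. Some examples follow.

- If two units receive both inputs, neither input has a gate. The network is not choked, whatever else it contains.
- A layered network with a single unit in its first hidden layer is choked. For the 2-1-2-1 network the resulting minimum is suboptimal. Indeed, its first unit can compute $f(x_1+x_2)$, which has three values. By theorem A.2(b), the constant function and two suitable variants of $f$ span all functions on three points, so error zero is attained.
- If each input first passes through a hidden unit of its own, the network is choked, however large the remainder is.
- Bridges cannot be left out of the definition. Take the connections $X_1\to j$, $X_1\to j'$, $j\to j'$, $j'\to Y$, $X_2\to k$, $k\to j$ and $k\to Y$. Here $k$ is a gate of $X_2$, while $X_1$ has the bridge $j'\to Y$ and no gate.

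## 7 The result extends to patterns in convex position

The number of inputs is now arbitrary. We treat four patterns first and $d+2$ patterns next, and then show that both results are sharp.

### 7.1 The case of at most four patterns

Make the assumptions of section 4, and suppose that there is an unstable local minimum. By theorem 5.1, $r\in\mathcal A^\perp$. By convex position, $N=4$, all $r_i$ are nonzero, and $\mathcal A^\perp=\mathbb Rr$.

The units $k$ and $k'$ are live. Otherwise a neutral change of the input weights would give one of them four distinct values, so that it would not be balanced.

Every live hidden unit reached from $k$ or $k'$ by a nonzero path is constant. Otherwise, by theorem 5.2(a), all inputs would agree on two patterns.

By theorem 5.2(b) we may assume that $\Delta_{k'}\ne0$. Theorem A.3 now applies, and after a neutral move $G''(0)\ne0$. For $y\in\mathcal A$, add $\varepsilon y$ to $s_k$ and $\gamma\varepsilon y$ to $s_{k'}$. The error changes by

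$$\tfrac12\varepsilon^2G''(0)\,Q_r(y)+o(\varepsilon^2).$$

By (2.2) this is negative for one of $y^+,y^-$ and small $\varepsilon\ne0$, a contradiction. With theorem 4.1 we have proved:

**Theorem 7.1** *Let there be at most four input points, in convex position, and let at least two units receive all inputs. Then, for every admissible $f$ and every differentiable $L$, all unstable stationary points are saddle points. In particular the error (2.1) attains zero, and all its stationary points with $E>0$ are saddle points.*

### 7.2 The case of $d+2$ patterns

Let $f=\sigma$. Let the input points be in convex position, with affine hull of dimension $d$, and let $N\le d+2$. Then $\dim\mathcal A^\perp\le1$. Suppose that $Y$ receives all inputs, and that so does some hidden unit $k$ whose only successor is $Y$. At a stationary point, $r\in\mathcal A^\perp$ and $r\cdot h_k=0$.

If $\mathcal A=\mathbb R^N$, every $z$ is attained and no stationary point is unstable. So let $\mathcal A^\perp=\mathbb R\rho$ and consider an unstable stationary point. There $r$ is a nonzero multiple of $\rho$.

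Replace $w_{Yk}$ by a nearby number $v\ne0$, and add a small $y\in\mathcal A$ to $s_k$. Cancel the component in $\mathcal A$ of the change of $z$ by means of the input weights and the bias of $Y$. The remaining change of $z$ is

$$v\,\bigl(\rho\cdot\sigma(s_k+y)\bigr)\,\rho/|\rho|^2 .$$

By theorem A.4 the factor in brackets takes both signs for arbitrarily small $y$. So $z$ can be moved in both directions $\pm r$, and the point is a saddle point.

Theorem A.4 also shows that $\rho\cdot h_k\ne0$ for suitable weights. Then $\mathcal A$ and $h_k$ span $\mathbb R^N$, so every $z$ is attained. This proves:

**Theorem 7.2** *Let $f=\sigma$, and let there be at most $d+2$ input points, in convex position and with affine hull of dimension $d$. Suppose that $Y$, and some hidden unit whose only successor is $Y$, receive all inputs. Then the error (2.1) attains zero, and for every differentiable $L$ all unstable stationary points are saddle points.*

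### 7.3 The cases where local minima return

The construction below adapts that of [1], in which the inputs are disconnected and the desired outputs are chosen to suit. Let $f=\sigma$, and let some hidden unit receive all inputs. Suppose that there is a nonzero $\rho\in\mathcal A^\perp$, with support $T$, such that

$$Q_\rho(y)>0\quad\text{for every }y\in\mathcal A\text{ that is not constant on }T. \tag{7.1}$$

Take $a_i=1$ and $t_i=\frac12-\delta\rho_i$ in (2.1), with $\delta>0$ small. Near $z=0$ the function $L$ is convex, so

$$L(z)\ge L(0)+\tfrac14\delta\,\rho\cdot z. \tag{7.2}$$

Let $\theta^*$ have weight 0 on the connections leaving the inputs and weight 1 on the others. Choose the biases so that $s_k=-\mathbf 1$ for all hidden $k$, and $z=0$.

Fix $i_0\in T$. For hidden $k$, let $y_k\in\mathcal A$ be the contribution of the input units to $s_k$, minus its value on pattern $i_0$. Write $\mathbf y(i)=(y_k(i))_k$ and $\mu=\max_{i\in T}|\mathbf y(i)|$. Let $g_\theta(\beta)$ be the value of $z(i_0)$ after the vector $\beta$ has been added to the hidden biases. Up to a vector in $\mathcal A$, we have $z(i)=g_\theta(\mathbf y(i))$.

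By the chain rule, the Hessian of $g_{\theta^*}$ at $\beta=0$ is

$$\sum_{j\text{ hidden}}\frac{\partial z}{\partial h_j}\,\sigma''(-1)\,\nabla_\beta s_j\,(\nabla_\beta s_j)^{\mathsf T}.$$

The coefficients are positive and the gradients form a triangular basis. So this matrix is positive definite, and the Hessian $K_\theta$ of $g_\theta$ at 0 is uniformly positive definite for $\theta$ near $\theta^*$.

By (7.1), the matrix $W=\sum_i\rho_i\,\mathbf y(i)\mathbf y(i)^{\mathsf T}$ is positive semidefinite. Its trace $\sum_kQ_\rho(y_k)$ is at least a positive constant times $\mu^2$, because $y_k(i_0)=0$. In the Taylor expansion of $\rho\cdot z$ the constant and linear terms cancel. Hence, near $\theta^*$,

$$\rho\cdot z=\tfrac12\operatorname{tr}(K_\theta W)+O(\mu^3)\ \ge\ c\,\mu^2$$

for some $c>0$. By (7.2), $\theta^*$ is a local minimum.

It is not a global minimum. Some nearby $\theta$ has $\mu>0$, and so $\rho\cdot z>0$. Multiplying the incoming weights and the bias of $Y$ at that point by a small negative number gives an error below $L(0)$.

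Condition (7.1) holds in the following situations.

- One point is a convex combination of the others. Let $\rho$ consist of the coefficients of this combination, with $-1$ at that point. Then $Q_\rho(y)$ is the variance of $y$ with respect to these coefficients.
- The points are $(-2,3),(-1,1),(0,0),(1,1),(2,3)$, which form a convex pentagon. With $\rho=(1,-3,4,-3,1)$ we find $Q_\rho(u_0+u_1x_1+u_2x_2)=2u_1^2+12u_2^2$.
- The points are these five, placed in the first two coordinates of $\mathbb R^d$, together with the unit vectors $e_3,\dots,e_d$. Extend $\rho$ by zeros.

Thus we have proved:

**Theorem 7.3** *Let the input points be any set that is not in convex position, or the above set of $d+3$ points in convex position spanning $\mathbb R^d$, where $d\ge2$. Then there are desired outputs for which every network with $f=\sigma$ and a hidden unit receiving all inputs has a suboptimal local minimum of (2.1).*

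## 8 Conclusions

Whether an XOR network has a local minimum with positive error is decided by its graph. Choked networks have one at the error level $0.32$. In all other networks every unstable stationary point is a saddle point, for every differentiable error function. In a fully connected layered network only the width of the first hidden layer matters.

When two units receive all inputs, the particular XOR patterns play no part. For at most four input points, suboptimal local minima of the sigmoid network are absent for all desired outputs exactly when the points are in convex position. For the networks of theorem 7.2 the same criterion holds up to $d+2$ points. With one more point, convex position is no longer sufficient.

These results concern finite weights. They do not exclude minima at infinite weights, which already occur for the 2-2-1 network [10], and they make no claim about the convergence of a learning algorithm. A corresponding classification for parity of three or more bits is left open.

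## References

[1] T. Ding, D. Li and R. Sun; "Sub-Optimal Local Minima Exist for Neural Networks with Almost All Non-Linear Activations". arXiv:1911.01413, 2019.

[2] L.G.C. Hamey; "XOR has no local minima: A case study in neural network error surface analysis". *Neural Networks 11*, pp. 669–681, 1998.

[3] S. Karlin and W.J. Studden; *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York, 1966.

[4] K. Kawaguchi; "Deep Learning without Poor Local Minima". *Advances in Neural Information Processing Systems 29*, 2016.

[5] P.J.G. Lisboa and S.J. Perantonis; "Complete solution of the local minima in the XOR problem". *Network 2*, pp. 119–124, 1991.

[6] D. Mehta, X. Zhao, E.A. Bernal and D.J. Wales; "The Loss Surface of XOR Artificial Neural Networks". arXiv:1804.02411, 2018.

[7] Q. Nguyen and M. Hein; "The loss surface of deep and wide neural networks". arXiv:1704.08045, 2017.

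[8] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; *The Error Surface of the simplest XOR Network has no local Minima*. Leiden University, 1994. Journal version: "The Error Surface of the Simplest XOR Network Has Only Global Minima". *Neural Computation 8*(6), 1996.

[9] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; "The error surface of the 2-2-1 XOR network: The finite stationary points". *Neural Networks 11*, 1998.

[10] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; "The local minima of the error surface of the 2-2-1 XOR network". *Annals of Mathematics and Artificial Intelligence 25*, 1999.

[11] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; "A local minimum for the 2-3-1 XOR network". *IEEE Transactions on Neural Networks 10*, 1999.

[12] C. Yun, S. Sra and A. Jadbabaie; "Small nonlinearities in activation functions create bad local minima in neural networks". arXiv:1802.03487, 2018.

[13] J.P. Zimmermann, M. Grillo, A. Balakin and G. Loho; "Removing spurious minima for planar features by skip connections". arXiv:2610.01728, 2026.

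## APPENDIX: Auxiliary theorems and their proofs

The first two theorems concern the transfer function. The last two provide the directions used in sections 4 and 7.

### Results on the transfer function

**Theorem A.1** *The functions $\sigma$, $\tanh$, $\arctan$, $\operatorname{erf}$ and $\log(1+e^x)$ are admissible.*

**Proof** Let $\eta=\alpha+\beta f+(\gamma+\delta x)f'$. We may assume that $(\beta,\gamma,\delta)\ne0$, since a nonzero constant has no zeros. For $f=\sigma$,

$$\eta/f'=(\alpha+\beta)e^x+\alpha e^{-x}+2\alpha+\beta+\gamma+\delta x .$$

If $\alpha=\beta=0$ this has at most one zero. Otherwise its second derivative has at most one zero, counted with multiplicity, and Rolle's theorem applies. The function $\tanh$ is a variant of $\sigma$.

For the other three functions, $\eta'=(\beta+\delta)f'+(\gamma+\delta x)f''$ is a positive function times, respectively,

$$\beta+\delta-2\gamma x+(\beta-\delta)x^2,\qquad\beta+\delta-2\gamma x-2\delta x^2,\qquad(\beta+\delta)(1+e^x)+\gamma+\delta x .$$

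None of these vanishes identically, and each has at most two zeros with multiplicity. So $\eta$ has at most three. ❑

**Theorem A.2** *Let $f$ be admissible. Fix distinct points $p_1,\dots,p_n$ and positive integers with $m_1+\dots+m_n\le4$. Call the numbers $\eta^{(\nu)}(p_j)$, $0\le\nu<m_j$, the data of a function $\eta$.*

*(a) Arbitrary data are attained by a linear combination of the functions (3.1).*

*(b) All data sufficiently close to those of $f$ are attained by a variant of $f$, whose parameters tend to $(0,1,1,0)$ as the data tend to those of $f$.*

**Proof** By adding points we may assume that $\sum m_j=4$. The linear map from the four coefficients to the data is injective by admissibility, and hence bijective. This is (a).

At $(0,1,1,0)$ the partial derivatives of $c_1+c_2f(c_3x+c_4)$ with respect to its parameters are the functions (3.1). So (b) follows from (a) and the inverse function theorem. ❑

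### Results on second order changes of the output

**Theorem A.3** *Let $k$ and $k'$ be live units, with $k$ before $k'$. Suppose that every live hidden unit reached from $k$ or $k'$ by a nonzero path is constant, so that $\Delta_k$ and $\Delta_{k'}$ do not depend on the pattern. Suppose that $\Delta_{k'}\ne0$ and put $\gamma=-\Delta_k/\Delta_{k'}$.*

*Then adding $\tau$ to $s_k(i)$ and $\gamma\tau$ to $s_{k'}(i)$ changes $z(i)$ by an amount $G(\tau)$ that does not depend on $i$, and $G(0)=G'(0)=0$. After an arbitrarily small neutral move, which preserves the assumptions, also $G''(0)\ne0$.*

**Proof** The change reaches $Y$ only through live units that are reached from $k$ or $k'$ by nonzero paths. The hidden units among these have the same net input on all patterns. By induction along the order, their changes do not depend on $i$, and neither does $G$. Further, $G'(0)=\Delta_k+\gamma\Delta_{k'}=0$.

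The unit $k$ is hidden and constant; let $p$ be the value of $s_k$. Since $k'$ comes after $k$, we can write $G(\tau)=\Psi(f_k(p+\tau),\tau)$ with $\Psi$ independent of $f_k$. Hence

$$G''(0)=\frac{\Delta_k}{f_k'(p)}\,f_k''(p)+\text{terms that involve }f_k\text{ only through }f_k(p)\text{ and }f_k'(p).$$

We may assume that $\Delta_k\ne0$. Indeed, by theorem A.2(b) the slopes of the constant units can be varied independently with their values fixed, and by (3.2) $\Delta_k$ is a nonzero polynomial in these slopes. Such a small move keeps $\Delta_{k'}\ne0$, and we recompute $\gamma$ after it.

By theorem A.2(b) again, $f_k''(p)$ can be varied while $f_k(p)$ and $f_k'(p)$ stay fixed. This move is neutral, preserves $\gamma$, and changes $G''(0)$. ❑

**Theorem A.4** *Let the input points be in convex position, with $\mathcal A^\perp=\mathbb R\rho$ and $\rho\neq0$. Let $s\in\mathbb R^N$ satisfy $\rho\cdot\sigma(s)=0$. Then $F(y)=\rho\cdot\sigma(s+y)$ takes both signs in every neighbourhood of $0$ in $\mathcal A$.*

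**Proof** Otherwise 0 is a local extremum of $F$. The vector with entries $\rho_i\sigma'(s(i))$ is then orthogonal to $\mathcal A$, and so is a multiple of $\rho$. Thus $\sigma'(s(i))$ is constant on the support $T$ of $\rho$. It follows that $s(i)=\epsilon_ia$ on $T$, with $a\ge0$ and $\epsilon_i=\pm1$.

Suppose $a=0$. Since $\sigma-\frac12$ is odd and $\sum\rho_i=0$, the function $F$ is odd. So it vanishes near 0. The gradient argument then applies at every small $y\in\mathcal A$ and shows that $|y(i)|$ is constant on $T$. This is false for nonzero multiples of the vector $y^+$ of (2.2).

Suppose $a>0$. Then $F(0)=0$ gives $\sum\rho_i\epsilon_i=0$. The Hessian form $\sigma''(a)\sum\rho_i\epsilon_i\,y(i)^2$ is semidefinite on $\mathcal A$ and vanishes at $y=\mathbf 1$. So $\mathbf 1$ lies in its kernel, that is, $\sum\rho_i\epsilon_i\,y(i)=0$ for all $y\in\mathcal A$. Hence $\epsilon_i$ is constant on $T$, and $Q_\rho$ is semidefinite on $\mathcal A$. This contradicts (2.2). ❑
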